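# Model Selection for Factor Analysis with Fat-Tailed Errors: What Standardization Can and Cannot Do

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds the order of the smallest penalty with which information criteria select the number of factors from standardized data when the idiosyncratic errors are fat-tailed and cross-sectionally correlated. The factors are strong, and $N$ and $T$ grow proportionally. The errors are first-order autoregressions driven by absolutely summable combinations of independent shocks with more than two moments. The largest non-factor eigenvalue of the sample correlation matrix is shown to have exact order $1+H$, where $H$ measures the largest number of series dominated by one shock. For Pareto-type shocks with tail index $\alpha\in(2,4)$, weights $\beta^{|i-k|}$ and a common autoregressive coefficient, this eigenvalue is asymptotic to $(4/\alpha-1)\ln T/\ln(1/\beta)$. The logarithm in Bai and Ng's (2002) penalties is then the critical order: each of their criteria $IC_{pj}$, $PC_{pj}$ and $BIC_3$ is consistent on one side of an explicit boundary and selects the largest candidate on the other. In the same design, the four likelihood-based criteria of Choi and Jeong (2019), computed from the raw data, are inconsistent for every $\beta\in(0,1)$.

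**Keywords**: Factor model, information criterion, minimal penalty, standardization, fat tails, sample correlation matrix

# 1 Introduction

Before the number of factors in a panel is estimated, each series is usually divided by its sample standard deviation. The consistency theory of Bai and Ng (2002) is silent on this step and assumes eight moments for the errors. Choi and Jeong (2019) work under the same assumptions when they propose likelihood-based versions of the AIC, corrected AIC, BIC and Hannan–Quinn criterion. Their simulations go further. They find that standardization tends to help Bai and Ng's criteria under $t(3)$ shocks, and they remark that the reason for the practice is unclear. They also report that their own BIC often does well under such shocks. In those experiments, no shock enters more than 17 series.

The eigenvalue methods of Onatski (2010) and Ahn and Horenstein (2013), and the correlation-based method of Fan *et al.* (2022), assume at least four moments. For fatter tails, Yu *et al.* (2019) and Qiu *et al.* (2023) replace the covariance matrix by rank-based matrices, and Hu *et al.* (2025) detect spurious factors in elliptical models. Without a fourth moment, the leading eigenvalues of a sample covariance matrix of noise are set by the largest shocks (Auffinger *et al.*, 2009; Davis *et al.*, 2016, for linear processes). Sample correlation matrices are more stable (Heiny and Mikosch, 2018).

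The closest earlier results are those of Li *et al.* (2026) and Heiny (2022). Li *et al.* treat i.i.d. fat-tailed entries. They show that the largest correlation eigenvalue is governed by collisions, in which several series have their dominant observations on the same date. Heiny allows linear dependence across series but requires four moments. We know of no result on the order of this eigenvalue when the series are correlated and fourth moments are infinite.

The first purpose of this paper is to determine that order for arbitrary absolutely summable weights. The result gives a necessary and sufficient condition on the order of the penalty. It shows that more than two moments suffice for Bai and Ng's standardized criteria when each shock enters boundedly many series. For Pareto-type tails and general weights, standardization reduces the spurious eigenvalue to at most the square root of its raw order, and an example shows that it can do no better.

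The second purpose is to study geometrically decaying weights, where the spurious eigenvalue has the same logarithmic order as the penalties in use. We compute its constant. The multiplier of the penalty, which has no effect on consistency in the usual theory, decides consistency here.

The third purpose is to show that Choi and Jeong's consistency results cannot be extended to tail indices below four. With geometric weights, one superfluous factor improves their measure of fit by at least a constant times $T(\ln T)^2$. This exceeds all four of their penalties.

Section 2 states the model, and Section 3 the criteria. Section 4 gives the general results, Section 5 the examples and lower bounds, and Section 6 further remarks. Proofs are in the appendices.

Limits are taken as $N,T\to\infty$. We write $\|A\|$, $\|A\|_F$ and $s_j(A)$ for the spectral norm, Frobenius norm and $j$-th largest singular value. $P_A$ is the projection on the columns of $A$, and $M_A=I-P_A$. The notation $a\asymp_p b$ means that $a/b$ and $b/a$ are both $O_p(1)$.

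# 2 The model and notation

For $i\le N$ and $t\le T$, let

$$x_{it}=\lambda_i'f_t+e_{it},\qquad e_{it}=\rho_ie_{i,t-1}+u_{it},\qquad u_{it}=\sum_{k=1}^n\psi_{ik}\varepsilon_{kt},\qquad e_{i0}=0,$$

where $f_t$ has $r^o$ elements. We call $k$ the source and $t$ the date of the shock $\varepsilon_{kt}$. In matrix form, $X=F\Lambda'+\mathcal E$ and $U=Z\Psi'$. The $T\times N$ matrices $X,\mathcal E,U$ have columns $x_i,e_i,u_i$. The $T\times n$ matrix $Z$ holds the shocks, and $\psi_k$ is the $k$-th column of $\Psi=(\psi_{ik})$. Below, $B$ is a fixed constant.

**Assumption 1.** $N/T\to\gamma\in(0,\infty)$ and $n\le BN$. The integers $1\le r^o<r_{\max}$ are fixed.

**Assumption 2.** $F$ is independent of $Z$, $E\|f_t\|^4\le B$ and $F'F/T\xrightarrow{p}\Sigma_F>0$. The loadings are nonrandom, $\|\lambda_i\|\le B$ and $\Lambda'\Lambda/N\to\Sigma_\Lambda>0$.

**Assumption 3.** The shocks are independent with mean zero and variance one, and $E|\varepsilon_{kt}|^q\le B$ for some $q>2$. The coefficients are nonrandom, $|\rho_i|\le\bar\rho<1$, and for all $i$ and $k$,

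$$\sum_k|\psi_{ik}|\le B,\qquad\sum_i|\psi_{ik}|\le B,\qquad\sum_k\psi_{ik}^2\ge1/B.$$

The coefficients and the laws of the shocks may change with $N$ and $T$. Apart from the bounded loadings and zero initial values, the model covers the designs in Sections 5.1–5.3 of Choi and Jeong. The average share of idiosyncratic variance is

$$v_N=\frac1N\sum_{i=1}^N\frac{\sigma_i^2}{\sigma_i^2+\lambda_i'\Sigma_F\lambda_i},\qquad\sigma_i^2=\frac{\sum_k\psi_{ik}^2}{1-\rho_i^2}.$$

It is bounded away from zero.

# 3 Model selection criteria

## 3.1 Criteria for standardized data

Let $D=\mathrm{diag}(1/\|x_i\|)$ and $Y=XD$. The sample correlation matrix is $Y'Y$; the series are not demeaned, as the model has no intercepts. Its eigenvalues $\mu_1\ge\mu_2\ge\cdots$ sum to $N$. Put $V(r)=N^{-1}\sum_{j>r}\mu_j$. The estimator $\hat r$ minimizes, over $0\le r\le r_{\max}$, either

$$IC(r)=\ln V(r)+rg\qquad\text{or}\qquad PC(r)=V(r)+rV(r_{\max})g,$$

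where $g=g(N,T)>0$ is nonrandom. Under Assumption 1, Bai and Ng's conditions read $g\to0$ and $Ng\to\infty$. Their proposals satisfy $Ng/\ln T\to c_g$, with the following values.

| Criterion | $c_g$ |
|---|---|
| $IC_{p1},IC_{p2},PC_{p1},PC_{p2}$ | $1+\gamma$ |
| $IC_{p3},PC_{p3}$ | $\max(1,\gamma)$ |
| $BIC_3$ | $2(1+\gamma)$ |

In $BIC_3$, $g$ also depends on $r$. This changes the increments of the penalty by a factor $1+o(1)$ and affects none of the arguments.

The usual theory applies equally to all multiples of a penalty, a point stressed by Hallin and Liška (2007) and Alessi *et al.* (2010). We therefore call $g$ *valid* if the penalty $cg$ gives $P(\hat r=r^o)\to1$ for every $c>0$. We also consider Ahn and Horenstein's $ER$, which maximizes $\mu_r/\mu_{r+1}$ over $1\le r\le r_{\max}$.

## 3.2 Choi and Jeong's criteria

For given $r$, let $P$ project on the $r$ leading eigenvectors of $XX'$, and set $\hat\sigma_i^2=\|(I-P)x_i\|^2/T$. A reweighting step recomputes $P$ from $X\,\mathrm{diag}(\hat\sigma_i^{-2})X'$ and then updates the $\hat\sigma_i^2$. Choi and Jeong take one such step and allow more. Their criteria add a penalty to

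$$Q(r)=T\sum_{i=1}^N\ln\hat\sigma_i^2 .$$

If a variance vanishes, we stop and set $Q(r)=-\infty$. The penalty per factor has order $T$ for $AIC$ and $CAIC$, order $T\ln\ln T$ for $HQ_c$, and order $T\ln T$ for $BIC$.

# 4 Consistency

An ordinary series has length of order $\sqrt T$. If $|\psi_{ik}\varepsilon_{kt}|$ is much larger than this, the standardized series $i$ is nearly a copy of its response to that shock. Many such copies imitate a factor. This suggests the quantities

$$H_{kt}=\sum_{i=1}^N\min\left\{1,\frac{\psi_{ik}^2\varepsilon_{kt}^2}{T}\right\},\qquad H=\max_{k,t}H_{kt}.$$

Since $\min(1,y^2)\le|y|$ and $\max|\varepsilon_{kt}|=O_p(T^{2/q})$,

$$H\le BT^{-1/2}\max_{k,t}|\varepsilon_{kt}|=O_p(T^{2/q-1/2})=o_p(\sqrt T).\tag{1}$$

**Theorem 1.** *Under Assumptions 1–3,*

$$\mu_{r^o+1}\asymp_p1+H .$$

*Moreover, $P(\mu_{r^o}\ge cN)\to1$ for some $c>0$, and $V(r)=v_N+o_p(1)$ for $r^o\le r\le r_{\max}$.*

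Polynomially many shocks may exceed $\sqrt T$, and the sets of series they dominate may overlap in any pattern. The theorem says that together they do no more harm, in order of magnitude, than the worst one alone.

**Corollary 1.** *Under Assumptions 1–3, the following hold for both $IC$ and $PC$.*

*(i) $g$ is valid if and only if $g\to0$ and $(1+H)/(Ng)\xrightarrow{p}0$.*

*(ii) If $Ng/(1+H)\xrightarrow{p}0$, then $P(\hat r>r^o)\to1$.*

*(iii) $g=T^{-1/2}$ is valid. In addition, $ER$ is consistent.*

Bai and Ng's two conditions are thus exact whenever $H=O_p(1)$. By (1), this holds for every $\Psi$ if $q\ge4$. It holds for every $q>2$ if each shock enters boundedly many series.

# 5 Examples and lower bounds

The examples use the following tails. The standardized $t(3)$ law is the case $\alpha=3$.

**Assumption 4.** The shocks are i.i.d. with a fixed law of mean zero and variance one, and $x^\alpha P(|\varepsilon_{kt}|>x)\to c_0\in(0,\infty)$ as $x\to\infty$, where $2<\alpha<4$.

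## 5.1 How much standardization removes

Let $\zeta=T^{2/\alpha-1/2}$, which is the order of the largest shock divided by $\sqrt T$.

**Proposition 1.** *Under Assumptions 1–4, for every $\Psi$,*

$$s_{r^o+1}(X)^2/T\asymp_p\zeta^2\qquad\text{and}\qquad\mu_{r^o+1}=O_p(\zeta).$$

*The following weights give the stated exact orders. In (b)–(d), $n=N$.*

| | Weights | $\mu_{r^o+1}\asymp_p$ |
|---|---|---|
| (a) | each $\psi_k$ has boundedly many nonzero entries | $1$ |
| (b) | $\psi_{ik}=\beta^{\lVert i-k\rVert_1}$ on the lattice $\{1,\dots,N^{1/d}\}^d$, $0<\beta<1$ | $(\ln T)^d$ |
| (c) | $\psi_{ik}=(1+\lvert i-k\rvert)^{-\varphi}$, $\varphi>1$ | $\zeta^{1/\varphi}$ |
| (d) | $\Psi=I+$ the matrix that averages within disjoint blocks of size between $\zeta$ and $2\zeta$ | $\zeta$ |

The criteria tabulated in Section 3.1 are therefore inconsistent on the raw data for every $\Psi$. In case (a), which includes the weights of Choi and Jeong's $t(3)$ design, standardization makes them consistent. It fails to do so in case (b) with $d\ge2$ and in cases (c) and (d).

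Case (d) shows that the reduction from $\zeta^2$ to $\zeta$ cannot be improved. Taking $\alpha$ near two, it also shows that the exponent in Corollary 1(iii) is best possible. For each $\epsilon>0$, the penalty $T^{-1/2-\epsilon}$ overfits in some model satisfying Assumptions 1–3.

## 5.2 The critical case

The remaining case is (b) with $d=1$, where the eigenvalue and the penalties have the same order.

**Assumption 5.** $n=N$, $\psi_{ik}=\beta^{|i-k|}$ with $0<\beta<1$ fixed, and $\rho_i=\rho$ with $|\rho|<1$ fixed.

Assumptions 4 and 5 imply Assumption 3 for every $q\in(2,\alpha)$.

**Theorem 2.** *Under Assumptions 1, 2, 4 and 5, for every fixed $j\ge1$,*

$$\frac{\mu_{r^o+j}}{\ln T}\xrightarrow{p}\kappa=\frac{4/\alpha-1}{\ln(1/\beta)} .$$

*Suppose also that $v_N\to v$ and $Ng/\ln T\to c_g\in[0,\infty)$. Then, for both $IC$ and $PC$,*

$$P(\hat r=r^o)\to1\ \text{ if }\kappa<c_gv,\qquad P(\hat r=r_{\max})\to1\ \text{ if }\kappa>c_gv .$$

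A penalty of Hannan–Quinn order has $c_g=0$ and always selects $r_{\max}$ in the limit. For a numerical example, take $t(3)$ shocks, $\gamma=1/4$ and loadings such that $v=1/2$. The critical values of $\beta$ are about $0.51$ for $IC_{p3}$, $0.59$ for $IC_{p2}$ and $0.77$ for $BIC_3$.

Stronger factors lower $v$ and leave $\kappa$ unchanged. For any $\beta$, therefore, multiplying the loadings by a large enough constant makes all three criteria overfit, provided the loadings are bounded away from zero.

## 5.3 Choi and Jeong's criteria

A dominated series contributes at most one to an eigenvalue of $Y'Y$. Its contribution to a sum of log variances can be of order $\ln T$, and there are of order $\ln T$ such series.

**Theorem 3.** *Under Assumptions 1, 2, 4 and 5, there is $c>0$ such that, with probability tending to one,*

$$Q(r^o)-Q(r^o+1)\ge cT(\ln T)^2,$$

*whatever numbers of reweighting steps are used in the two fits.*

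Any criterion of Section 3.2 whose penalty per factor is $o(T(\ln T)^2)$ thus selects $r^o$ with probability tending to zero. This covers $AIC$, $CAIC$, $BIC$ and $HQ_c$ for every fixed $c$. The conclusion holds however small $\beta>0$ is and however close $\alpha$ is to four. It does not contradict Choi and Jeong's results, which assume eight moments. It shows that no moment of order below four can replace that assumption.

# 6 Summary and further remarks

In the model studied here, standardization replaces the size of the largest shock by the number of series that one shock dominates. This rescues the usual criteria when dependence has finite range. With geometric decay along a line, it brings the problem exactly to the boundary of what a logarithmic penalty can handle. With the slower decay of Proposition 1, a heavier penalty is needed. On standardized data, $ER$ and the penalty $T^{-1/2}$ are consistent throughout Assumptions 1–3.

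The results are asymptotic, and logarithms grow slowly, so the numerical boundaries in Section 5.2 should not be read as finite-sample predictions. The case $\kappa=c_gv$ is left open, and Theorem 3 gives only a lower bound. Non-proportional $N$ and $T$, and shocks with common volatility, are not covered.

# 7 Appendix I: Proof of Theorem 1

In the appendices, $c$ and $C$ are positive nonrandom constants that may change between lines. Inequalities involving random quantities hold with probability tending to one, simultaneously over their indices. The separation of small and large shocks is standard in work on heavy-tailed matrices (for example, Auffinger *et al.*, 2009). Lemma I.1 is in the spirit of Tikhomirov's (2018) bound for a matrix in terms of its longest row.

Fix $\delta>0$ with $\eta=q(1/2-\delta)-1>0$. Call a shock *large* if its absolute value exceeds $b=T^{1/2-\delta}$. Superscripts $L$ and $S$ denote the parts generated by the large shocks and by the others. Since $b^{-q}=T^{-1-\eta}$,

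$$P(|\varepsilon_{kt}|>b)\le BT^{-1-\eta},\qquad E|\varepsilon_{kt}^L|\le BT^{-1/2-\eta},\qquad E(\varepsilon_{kt}^L)^2\le BT^{-\eta}.\tag{I.1}$$

Let $|\Psi|=(|\psi_{ik}|)$. The row and column bounds give $\|\Psi\|\le\|\,|\Psi|\,\|\le B$. If $\mathbb L$ is the $T\times T$ lag matrix, then $\mathcal E=\sum_{s\ge0}\mathbb L^sU\,\mathrm{diag}(\rho_i^s)$. Hence, for every diagonal $D_*$,

$$\|\mathcal ED_*\|\le\|UD_*\|/(1-\bar\rho).\tag{I.2}$$

We use two published inequalities.

- **Bounded entries** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation). Suppose a $T\times n$ matrix $A$ has independent centered entries with variances at most one and absolute values at most $R$. Then $P(\|A\|>C\sqrt{T+n}+x)\le(T+n)e^{-x^2/(CR^2)}$ for $x\ge0$.
- **Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Suppose $A_t$ are independent positive semidefinite $N\times N$ matrices with $\|A_t\|\le R$ and $\|\sum EA_t\|\le\bar\mu$. Then $P(\|\sum A_t\|\ge x)\le N(e\bar\mu/x)^{x/R}$ for $x\ge\bar\mu$.

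The auxiliary Lemmas I.3 and I.4 appear at the end of this appendix.

**Lemma I.1** $\|\mathcal ED\|^2\le C(1+H)$.

**Proof:** By Lemma I.3, $\|U^SD\|\le C$. In view of (I.2), it remains to bound $U^LD$. The same lemma gives $\|x_i\|\ge c\sqrt T$ and $|u^L_{it}|\le\|u_i\|+\|U^S\|\le C\|x_i\|$. Therefore

$$\frac{|u_{it}^L|}{\|x_i\|}\le C\min\left\{1,\frac{|u^L_{it}|}{\sqrt T}\right\}\le CA_{ti},\qquad A_{ti}=\sum_k\min\left\{1,\frac{|\psi_{ik}\varepsilon^L_{kt}|}{\sqrt T}\right\}.$$

Entrywise domination yields $\|U^LD\|\le C\|A\|$. Unlike those of $U^LD$, the rows $a_t'$ of $A$ are independent. Each date has at most $K$ large shocks, so

$$\max_t\|a_t\|^2\le K^2H\le K^2N.$$

Let $z_t$ be the vector with entries $|\varepsilon^L_{kt}|$. Entrywise, $0\le a_t\le|\Psi|z_t/\sqrt T$. By independence and (I.1),

$$\|Ez_tz_t'\|\le\max_kE(\varepsilon_{kt}^L)^2+\sum_k(E|\varepsilon_{kt}^L|)^2\le CT^{-\eta}.$$

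Thus $\|\sum_tEa_ta_t'\|\le CT^{-\eta}$. Fix $K_1>2/\eta$. For each nonrandom $h\ge1$, the matrix Chernoff inequality gives

$$P\left(\Big\|\sum_ta_ta_t'1\{\|a_t\|^2\le h\}\Big\|\ge K_1h\right)\le N(CT^{-\eta})^{K_1}=O(T^{-1}).$$

Take a union bound over the $O(\ln T)$ powers of two in $[1,2K^2N]$, and use the smallest of them that is at least $\max_t\|a_t\|^2$. This gives $\|A\|^2\le2K_1(1+K^2H)$. ∎

**Lemma I.2** *Let $D_*$ be $D$ or $T^{-1/2}I$. Let $(k,t)$ be a single position selected as in Lemma I.4. Then*

$$s_{r^o+1}(XD_*)\ge|\varepsilon_{kt}|\,\|D_*\psi_k\|-O_p(1)-o_p(\|\mathcal ED_*\|).$$

**Proof:** For both choices, $\|D_*\|\le C/\sqrt T$ and $\Lambda'D_*^2\Lambda\ge cI$. Also $\|\mathcal ED_*\|=o_p(\sqrt T)$, by Lemma I.1 and (1), or by Lemma I.3(i).

Write $XD_*$ in orthonormal bases adapted to the span of $F$ on the left and the span of $D_*\Lambda$ on the right:

$$\begin{bmatrix}Y_{11}&Y_{12}\\Y_{21}&Y_{22}\end{bmatrix}=\begin{bmatrix}I&0\\Y_{21}Y_{11}^{-1}&I\end{bmatrix}\begin{bmatrix}Y_{11}&0\\0&Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}\end{bmatrix}\begin{bmatrix}I&Y_{11}^{-1}Y_{12}\\0&I\end{bmatrix}.$$

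The $r^o\times r^o$ block $Y_{11}$ has smallest singular value at least $c\sqrt T$. The other three blocks have norm at most $\|\mathcal ED_*\|$. The outer factors are therefore $I+o_p(1)$, and

$$s_{r^o+1}(XD_*)\ge\|M_F\mathcal ED_*M_{D_*\Lambda}\|-o_p(\|\mathcal ED_*\|).$$

Multiply the last matrix on the left by the transpose of the $t$-th unit vector $\iota_t$. Since $\|P_F\iota_t\|\le CT^{-1/6}$, its norm is at least $\|M_{D_*\Lambda}D_*\mathcal E'\iota_t\|-o_p(\|\mathcal ED_*\|)$.

Now $\mathcal E'\iota_t=\varepsilon_{kt}\psi_k+\tilde{\mathcal E}'\iota_t$, and $\|D_*\tilde{\mathcal E}'\iota_t\|=O_p(1)$ by Lemma I.4. Finally,

$$|\varepsilon_{kt}|\,\|P_{D_*\Lambda}D_*\psi_k\|\le C|\varepsilon_{kt}|\,\|\Lambda'D_*^2\psi_k\|\le C|\varepsilon_{kt}|/T=o_p(1).\qquad∎$$

**Proof of Theorem 1:** Since $F\Lambda'D$ has rank $r^o$, we have $\mu_{r^o+1}\le\|\mathcal ED\|^2\le C(1+H)=o_p(N)$. Weyl's inequality and Lemma I.3(iii) give $\mu_{r^o}\ge cN$ and $\sum_{j\le r^o}\mu_j=N(1-v_N)+o_p(N)$. The assertion about $V(r)$ follows. Also,

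$$\mu_{r+1}\ge V(r)\ge c\qquad(r^o\le r\le r_{\max}).\tag{I.3}$$

For the lower bound, select $(k,t)$ to maximize $H_{kt}$. Put

$$h_i=\min\{1,\psi_{ik}^2\varepsilon_{kt}^2/T\},\qquad\xi_i=1+\|\tilde e_i\|^2/T.$$

Then $\sum_ih_i=H$ and $\|x_i\|^2\le C(\psi_{ik}^2\varepsilon_{kt}^2+T\xi_i)$. On the event $H>0$, the Cauchy–Schwarz inequality gives

$$\varepsilon_{kt}^2\|D\psi_k\|^2\ge c\sum_i\frac{h_i}{\xi_i}\ge\frac{cH^2}{\sum_ih_i\xi_i}.$$

By Lemma I.4, the conditional mean of the last denominator is at most $CH$. Hence $\sqrt H\le O_p(1)|\varepsilon_{kt}|\,\|D\psi_k\|$. Lemmas I.1 and I.2 now give

$$\sqrt H\le O_p(1)\big(\sqrt{\mu_{r^o+1}}+1\big)+o_p(\sqrt{1+H}).$$

Moving the last term to the left and using (I.3) proves $1+H=O_p(\mu_{r^o+1})$. ∎

The following two lemmas were used above.

**Lemma I.3** *(i) $\|Z^S\|\le C\sqrt T$. For a constant $K$, no date and no source has more than $K$ large shocks. Also $\max_t\|f_t\|\le T^{1/3}$ and $\|\mathcal E\|\le C(\sqrt T+\max|\varepsilon_{kt}|)=o_p(T)$.*

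*(ii) $\max_i\|P_Fe_i\|=o_p(\sqrt T)$, $c\sqrt T\le\|u_i\|\le2\|e_i\|$ and $c\|e_i\|\le\|x_i\|\le C\|e_i\|$.*

*(iii) $\Lambda'D^2\Lambda\ge cI$ and $N^{-1}\|F\Lambda'D\|_F^2=1-v_N+o_p(1)$.*

**Proof:**

(i) By (I.1), $\|EZ^S\|=o(\sqrt T)$. Apply the bounded-entries inequality to $Z^S-EZ^S$ with $R=2b$ and $x=\sqrt T$.

The probability that some date or source has $K+1$ large shocks is $O(T^{1-(K+1)\eta})$, which vanishes for $K\ge1/\eta$. It follows that $\|Z^L\|\le K\max|\varepsilon_{kt}|$, and (I.2) bounds $\mathcal E$. The bound on $f_t$ follows from its fourth moment.

(ii) For each $i$, the $u_{it}$ are independent over $t$, with mean zero, variance at least $1/B$ and bounded $q$-th moments. For a large constant $C_1$, therefore, $E\min(u_{it}^2,C_1)\ge1/(2B)$. Hoeffding's inequality and a union bound give $\min_i\|u_i\|^2\ge cT$.

Write $e_i=\Phi_iu_i$ with $\Phi_i=(I-\rho_i\mathbb L)^{-1}$. Then $\|\Phi_i\|\le C$ and $\|u_i\|\le2\|e_i\|$. Given $F$, each coordinate of $P_Fe_i$ in an orthonormal basis of the span of $F$ is a linear form in $u_i$ whose coefficient vector has bounded length. The Marcinkiewicz–Zygmund inequality gives $E\|P_Fe_i\|^q\le C$. Hence $\max_i\|P_Fe_i\|=O_p(N^{1/q})=o_p(\sqrt T)$.

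The last claim follows from $\|M_Fe_i\|\le\|x_i\|\le\|e_i\|+C\sqrt T$.

(iii) Consider $\|e_i\|^2=u_i'\Phi_i'\Phi_iu_i$. Its mean is $T\sigma_i^2+O(1)$, and its off-diagonal part has variance $O(T)$. Its centered diagonal part is $o(T)$ in $L^1$, uniformly in $i$, because the $u_{it}^2$ are uniformly integrable and independent over $t$.

Put $\omega_i=\sigma_i^2+\lambda_i'\Sigma_F\lambda_i$. Together with (ii), these facts give $N^{-1}\sum_i|T^{-1}\|x_i\|^2-\omega_i|\xrightarrow{p}0$. Both $T/\|x_i\|^2$ and $1/\omega_i$ are bounded, so

$$\frac TN\Lambda'D^2\Lambda-\frac1N\sum_i\frac{\lambda_i\lambda_i'}{\omega_i}\xrightarrow{p}0.$$

Both claims follow from Assumption 2 and the bound $\omega_i\le C$. ∎

**Lemma I.4** *Take finitely many disjoint nonrandom sets of positions $(k,t)$. In each set, select the position that maximizes $\phi_{kt}(|\varepsilon_{kt}|)$, where the $\phi_{kt}$ are nonrandom and nondecreasing and ties are broken in a fixed order. Let $\tilde{\mathcal E}=(\tilde e_{it})$ be computed with the selected shocks set to zero. Conditionally on the selected positions and values, $E\tilde e_{it}^2\le C$.*

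**Proof:** The conditioning restricts the absolute value of each remaining shock, separately, to an interval starting at zero. This cannot raise its second moment above one. By Minkowski's inequality, the conditional $L^2$ norm of $\tilde e_{it}$ is at most $B/(1-\bar\rho)$. ∎

# 11 Appendix II: Proofs of Corollary 1, Proposition 1 and Theorem 2

**Proof of Corollary 1:** By Theorem 1, for $r<r^o$ the criterion at $r$ minus the criterion at $r^o$ lies between $c-Cg$ and $C-cg$. Hence $g\to0$ excludes underfitting, and it is necessary if all multiples of $g$ are to do so.

For $r^o\le r<r_{\max}$, the decrease of either criterion from $r$ to $r+1$ is a positive multiple of

$$(1+o_p(1))\mu_{r+1}-v_NNg.\tag{II.1}$$

All multiples of $g$ therefore exclude overfitting exactly when $\mu_{r^o+1}/(Ng)\xrightarrow{p}0$. Theorem 1 gives (i). It also gives (ii), whose hypothesis implies $g\to0$ by (1).

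The first part of (iii) follows from (i) and (1). For $ER$, the ratio $\mu_r/\mu_{r+1}$ is $O_p(1)$ when $r<r^o$. It is $o_p(\sqrt T)$ when $r>r^o$, by (1) and (I.3). At $r=r^o$ it is at least $cN/\mu_{r^o+1}$, which exceeds $\sqrt T$. ∎

**Proof of Proposition 1:** Under Assumption 4, the largest absolute value in a nonrandom set of order $T^2$ shocks is $\asymp_pT^{2/\alpha}$. Thus (1) gives $\mu_{r^o+1}=O_p(\zeta)$, and Lemma I.3(i) gives $s_{r^o+1}(X)\le\|\mathcal E\|=O_p(T^{2/\alpha})$.

We have $\sum_k\|\psi_k\|^2\ge N/B$, $\|\psi_k\|\le B$ and $n\le BN$. Hence at least $cN$ sources have $\|\psi_k\|\ge c$. Select the largest shock from these sources and apply Lemma I.2 with $D_*=T^{-1/2}I$. This gives the matching lower bound for $s_{r^o+1}(X)$.

In case (a), $H\le C$. In the other cases, the sum $\sum_i\min(1,x^2\psi_{ik}^2)$ has order $(\ln x)^d$, $x^{1/\varphi}$ and $1+\min(\zeta,x^2/\zeta)$, respectively, uniformly in $k$ and in $2\le x\le\sqrt T$. Evaluate it at $x=\max|\varepsilon_{kt}|/\sqrt T\asymp_p\zeta$ and apply Theorem 1. ∎

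**Proof of Theorem 2:** Let $p_t\in\mathbb R^T$ have entries $\rho^{s-t}1\{s\ge t\}$, so that $\mathcal E=\sum_{k,t}\varepsilon_{kt}p_t\psi_k'$. Set $\ell=\lceil(\ln T)^2\rceil$. Obtain $\bar p_t$ and $\bar\psi_k$ by setting to zero the entries at distance more than $\ell$ from $t$ and $k$. Since $\sum|\varepsilon_{kt}|=O_p(T^2)$, making this truncation in any collection of terms changes $\mathcal E$ by $o_p(1)$ in norm.

*Upper bound.* Fix $q\in(2,\alpha)$ and $\delta$ as in Appendix I. Join two positions if their sources or their dates differ by at most $2\ell$. There are at most $C_mT^2(T\ell)^{m-1}$ connected sets of $m$ positions. By (I.1), the expected number of these that consist of large shocks is $O(T^{1-m\eta}\ell^{m-1})$. Every connected component of large shocks therefore has at most $K$ elements, for a constant $K$.

Let $W_{kt}=\max(1,\varepsilon_{kt}^2/T)$. Since $q/2\ge1+\eta$,

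$$E\big[W_{kt}^{q/2}1\{|\varepsilon_{kt}|>b\}\big]\le CT^{-1-\eta}.$$

By Markov's inequality, the probability that some connected set of $m$ large shocks has $\prod W_{kt}>T^\theta$ is $O(T^{1-m\eta-\theta q/2}\ell^{m-1})$. This vanishes for each $m\ge1$ if $\theta>4/q-1+2\delta$. For such $\theta$, every component $\mathcal C$ satisfies

$$\sum_{(k,t)\in\mathcal C}\ln W_{kt}\le\theta\ln T.\tag{II.2}$$

Put $\mathcal E_{\mathcal C}=\sum_{(k,t)\in\mathcal C}\varepsilon_{kt}\bar p_t\bar\psi_k'$. Different components occupy disjoint sets of rows and disjoint sets of columns. Since $\|\mathcal E^SD\|\le C$,

$$\|\mathcal ED\|\le C+\max_{\mathcal C}\|\mathcal E_{\mathcal C}D\|_F.$$

Let $d_i$ be column $i$ of $\mathcal E_{\mathcal C}$. It is supported on the at most $K(\ell+1)$ dates occupied by $\mathcal C$. On these dates, the entries of $x_i-d_i$ are at most $C(b+T^{1/3})$ in absolute value. Thus $\|d_i\|\le\|x_i\|+o(\sqrt T)=(1+o(1))\|x_i\|$.

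We also have $\|d_i\|^2\le CT\sum_{\mathcal C}W_{kt}\beta^{2|i-k|}$. Combining the two bounds,

$$\frac{\|d_i\|^2}{\|x_i\|^2}\le(1+o(1))\sum_{(k,t)\in\mathcal C}\min\{1,CW_{kt}\beta^{2|i-k|}\}.$$

For $w\ge1$, $\sum_i\min(1,w\beta^{2|i-k|})\le\ln w/\ln(1/\beta)+C$. Summing over $i$ and using (II.2) gives

$$\mu_{r^o+j}\le\|\mathcal ED\|^2\le\left(\frac{\theta}{\ln(1/\beta)}+o_p(1)\right)\ln T.$$

Taking $q$ near $\alpha$ and $\delta$ near zero brings $\theta$ arbitrarily close to $4/\alpha-1$.

*Lower bound.* Put $m=r^o+j$. Divide the sources, and likewise the dates, into $2m+1$ consecutive intervals of nearly equal length. For $\nu=1,\dots,m$, let $z_\nu$ be the shock of largest absolute value in the product of the two $2\nu$-th intervals, and let $(k_\nu,t_\nu)$ be its position. Then $|z_\nu|\asymp_pT^{2/\alpha}$.

Fix $\kappa'\in(0,\kappa)$ and let $J_\nu=\{i:|i-k_\nu|\le\frac12\kappa'\ln T\}$. For $i\in J_\nu$, we have $|z_\nu|\beta^{|i-k_\nu|}\ge T^{1/2+c}$. Lemma I.4 gives $\sum_{i\in J_\nu}\|F\lambda_i+\tilde e_i\|^2=O_p(T\ln T)$. The other selected sources are at distance at least $cT$ from $J_\nu$, so their contributions are negligible. Therefore

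$$\left\|\frac{x_i}{z_\nu\beta^{|i-k_\nu|}}-p_{t_\nu}\right\|\le T^{-c}\qquad(i\in J_\nu).\tag{II.3}$$

The columns of $Y$ indexed by $J_\nu$ thus equal $\pm p_{t_\nu}/\|p_{t_\nu}\|+o_p(1)$, uniformly. The Gram matrix of these $m$ unit vectors tends to $I$, and $|J_\nu|\ge\kappa'\ln T-1$. The submatrix formed by all these columns has $m$-th singular value at least $(1-o_p(1))\sqrt{\kappa'\ln T}$. The same bound holds for $Y$. Let $\kappa'\uparrow\kappa$.

*Selection.* Underfitting is excluded because $g\to0$. Expression (II.1), divided by $\ln T$, converges in probability to $\kappa-c_gv$ for every $r^o\le r<r_{\max}$. ∎

# 12 Appendix III: Proof of Theorem 3

Let $D_e=\mathrm{diag}(1/\|e_i\|)$ and $G=\mathcal ED_e$, with columns $G_i$. Lemmas I.1 and I.3 give

$$\|G\|^2\le C\ln T,\qquad cI\le\Lambda'D_e^2\Lambda\le CI,\qquad\max_i\|P_FG_i\|\xrightarrow{p}0.$$

For a projection $P$ of rank at most $r^o+1$, define

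$$a(P)=\|(I-P)F\|,\qquad\Delta_i(P)=\frac{\|(I-P)x_i\|^2}{\|e_i\|^2}-1,\qquad\mathcal L(P)=\sum_i\ln(1+\Delta_i(P)).$$

Up to a term common to all fits, $Q=T\mathcal L(P)$. Expanding the square,

$$\Delta_i=-\|PG_i\|^2+\frac{2\lambda_i'F'(I-P)G_i}{\|e_i\|}+\frac{\|(I-P)F\lambda_i\|^2}{\|e_i\|^2}.\tag{III.1}$$

Summed over any set of indices, the three terms are bounded in absolute value by $C\|G\|^2$, $Ca(P)\|G\|$ and $Ca(P)^2$. For the middle term, write the sum as the trace of an $r^o\times r^o$ matrix. Treating positive and negative $\Delta_i$ separately gives, simultaneously for all $P$,

$$\sum_i|\Delta_i(P)|\le C\big(\ln T+a(P)^2\big).\tag{III.2}$$

The theorem follows from Lemmas III.1 and III.2. Both use Lemma III.3.

**Lemma III.1** *Every iterate with $r=r^o$ satisfies $\mathcal L(P)\ge-C\ln T$.*

**Proof:** Suppose that $P$ has rank $r^o$ and $a(P)\le C\sqrt{\ln T}$. Then $\|P-P_F\|=\|(I-P)P_F\|\le C\sqrt{\ln T/T}$, and (III.1) gives $\max_i|\Delta_i|\le1/2$. By (III.2), $\mathcal L(P)\ge-2\sum_i|\Delta_i|\ge-C\ln T$. The initial projection meets this supposition by Lemma III.3.

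The next projection $P_+$ is the leading left singular projection of $XD_+$, where $D_+=\mathrm{diag}(1/\|(I-P)x_i\|)$. Here $D_e/\sqrt2\le D_+\le\sqrt2D_e$. Since $\|(I-P_+)XD_+\|=s_{r^o+1}(XD_+)\le\|\mathcal ED_+\|$,

$$\|(I-P_+)F\Lambda'D_+\|\le2\|\mathcal ED_+\|\le2\sqrt2\|G\|.$$

Thus $a(P_+)\le C\sqrt{\ln T}$, with a constant that does not depend on the step. Induction, on a single event, completes the proof. ∎

**Lemma III.2** *Every iterate with $r=r^o+1$ satisfies $\mathcal L(P)\le-c(\ln T)^2$.*

**Proof:** Reweighting cannot increase $\mathcal L$, as Owen and Wang (2016) note for the likelihood. Indeed, optimality of the weighted fit gives $\sum_i\hat\sigma^2_{i,\mathrm{new}}/\hat\sigma^2_{i,\mathrm{old}}\le N$, and $\ln x\le x-1$. It suffices to treat the initial projection $P$.

Fix $0<\tau\le1/50$ with $2\tau<2/\alpha-1/2$. Call a shock *extreme* if its absolute value exceeds $T^{2/\alpha-2\tau}$. The expected number of extreme shocks is $O(T^{8\tau})$, so there are at most $T^{9\tau}$ of them. The expected number of pairs whose sources or dates differ by at most $2\ell$ is $O(T^{16\tau-1}\ell)=o(1)$. Likewise, no extreme shock has its source or date within $\ell$ of an endpoint.

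It follows that

$$\mathcal E_0=\sum_{\text{extreme}}\varepsilon_{kt}\bar p_t\bar\psi_k'$$

is a singular value decomposition once the vectors are normalized. Its nonzero singular values are the extreme $|\varepsilon_{kt}|$ times a common factor in $[1,C]$. By Lemma I.3(i), $\|\mathcal E-\mathcal E_0\|\le CT^{2/\alpha-2\tau}$.

After division by $T^{2/\alpha}$, the two largest $|\varepsilon_{kt}|$ converge jointly in law to the two largest points of a Poisson process with continuous intensity. Hence

$$\|\mathcal E_0\|\le T^{2/\alpha}\ln T,\qquad s_1(\mathcal E_0)-s_2(\mathcal E_0)\ge T^{2/\alpha-\tau}.$$

Put $\mathcal E_1=M_F\mathcal E_0M_\Lambda$. We have $\|P_F\bar p_t\|\le CT^{-1/6}$ and $\|P_\Lambda\bar\psi_k\|\le CT^{-1/2}$, so

$$\|\mathcal E_1-\mathcal E_0\|\le C\|\mathcal E_0\|T^{9\tau/2-1/6}\le T^{2/\alpha-2\tau}.$$

We use Wedin's (1972) theorem in the following form. If $s_m(A)-s_{m+1}(A)\ge\chi>0$ and $\|A-\tilde A\|\le\chi/4$, then the projections on the $m$ leading left singular vectors of $A$ and $\tilde A$ differ in norm by at most $C\|A-\tilde A\|/\chi$.

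Let $(k,t)$ be the position of the largest shock. Taking $m=1$ shows that the leading left singular vector $w$ of $\mathcal E_1$ is within $CT^{-\tau}$ of $\pm p_t/\|p_t\|$.

The matrices $F\Lambda'$ and $\mathcal E_1$ have orthogonal row spaces and orthogonal column spaces, and $s_{r^o}(F\Lambda')\ge cT>\|\mathcal E_1\|$. The leading $r^o+1$ left singular vectors of $F\Lambda'+\mathcal E_1$ therefore span the same space as $F$ and $w$, with a gap of at least $T^{2/\alpha-\tau}/2$. A second application of Wedin's theorem, comparing this sum with $X$, gives

$$\|(I-P)p_t\|\le CT^{-\tau}.$$

Let $J=\{i:|i-k|\le\frac14\kappa\ln T\}$. The proof of (II.3) applies to the largest shock of the whole panel. Together with $\|e_i\|\ge c\|x_i\|$, it gives $1+\Delta_i\le T^{-c}$ for $i\in J$. By (III.2) and Lemma III.3,

$$\mathcal L(P)\le-c|J|\ln T+\sum_{i\notin J}|\Delta_i|\le-c(\ln T)^2+C\ln T.\qquad∎$$

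**Lemma III.3** *For $r\in\{r^o,r^o+1\}$, the initial projection satisfies $a(P)=O_p(1)$.*

**Proof:** Let $\Pi$ be the corresponding right singular projection of $X$, and put $a=a(P)$ and $a_*=\|(I-\Pi)\Lambda\|$. The residual $R=(I-P)X=X(I-\Pi)$ has norm at most $\|\mathcal E\|=o_p(T)$, and

$$(I-P)F\Lambda'\Lambda=R(I-\Pi)\Lambda-(I-P)\mathcal E\Lambda.$$

This identity and its counterpart for $X'$ yield

$$cTa\le\|\mathcal E\|a_*+\|\mathcal E\Lambda\|,\qquad cTa_*\le\|\mathcal E\|a+\|\mathcal E'F\|.$$

The covariance matrix of $\mathrm{vec}(\mathcal E)$ has bounded norm, and $F$ is independent of $\mathcal E$. Hence $\|\mathcal E\Lambda\|$ and $\|\mathcal E'F\|$ are $O_p(T)$. Adding the two inequalities gives $a+a_*=O_p(1)$. ∎

## References

Ahn, S.C. and A.R. Horenstein, 2013. Eigenvalue ratio test for the number of factors, Econometrica 81, 1203–1227.

Alessi, L., M. Barigozzi, and M. Capasso, 2010. Improved penalization for determining the number of factors in approximate factor models, Statistics and Probability Letters 80, 1806–1813.

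Auffinger, A., G. Ben Arous, and S. Péché, 2009. Poisson convergence for the largest eigenvalues of heavy tailed random matrices, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 45, 589–610.

Bai, J. and S. Ng, 2002. Determining the number of factors in approximate factor models, Econometrica 70, 191–221.

Bandeira, A.S. and R. van Handel, 2016. Sharp nonasymptotic bounds on the norm of random matrices with independent entries, Annals of Probability 44, 2479–2506.

Choi, I. and H. Jeong, 2019. Model selection for factor analysis: Some new criteria and performance comparisons, Econometric Reviews 38, 577–596. The discussion here follows the draft of December 2012.

Davis, R.A., J. Heiny, T. Mikosch, and X. Xie, 2016. Extreme value analysis for the sample autocovariance matrices of heavy-tailed multivariate time series, Extremes 19, 517–547.

Fan, J., J. Guo, and S. Zheng, 2022. Estimating number of factors by adjusted eigenvalues thresholding, Journal of the American Statistical Association 117, 852–861.

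Hallin, M. and R. Liška, 2007. Determining the number of factors in the general dynamic factor model, Journal of the American Statistical Association 102, 603–617.

Heiny, J., 2022. Large sample correlation matrices: A comparison theorem and its applications, arXiv:2201.00916.

Heiny, J. and T. Mikosch, 2018. Almost sure convergence of the largest and smallest eigenvalues of high-dimensional sample correlation matrices, Stochastic Processes and their Applications 128, 2779–2815.

Hu, J., J. Xie, Y. Zhang, and W. Zhou, 2025. The spurious factor dilemma: Robust inference in heavy-tailed elliptical factor models, arXiv:2506.05116.

Li, Y., Z. Lin, Y. Liu, J. Xie, and H. Zhao, 2026. Staircase phase transitions for the extreme eigenvalues of heavy-tailed sample correlation matrices, arXiv:2610.06731.

Onatski, A., 2010. Determining the number of factors from empirical distribution of eigenvalues, Review of Economics and Statistics 92, 1004–1016.

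Owen, A.B. and J. Wang, 2016. Bi-cross-validation for factor analysis, Statistical Science 31, 119–139.

Qiu, J., Z. Li, and J. Yao, 2023. Robust estimation for number of factors in high dimensional factor modeling via Spearman correlation matrix, arXiv:2309.00870.

Tikhomirov, K., 2018. Sample covariance matrices of heavy-tailed distributions, International Mathematics Research Notices 2018, 6254–6289.

Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices, Foundations of Computational Mathematics 12, 389–434.

Wedin, P.-Å., 1972. Perturbation bounds in connection with singular value decomposition, BIT 12, 99–111.

Yu, L., Y. He, and X. Zhang, 2019. Robust factor number specification for large-dimensional elliptical factor model, Journal of Multivariate Analysis 174, 104543.
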